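# A Multistage Moment Robust Linear Optimization Model and its Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage linear programs with bounded decisions and linear penalties for constraint violation. The right-hand side is driven by an $n$-dimensional noise vector in each stage, of which only the conditional mean and a bound on the conditional covariance are known. Let $\kappa$ measure the dimensions and the magnitude of the data. We give a deterministic algorithm, polynomial in the input size and $\log(1/\epsilon)$, that computes a policy and a bound on its worst-case cost. The bound is at most $\epsilon$ plus the optimal value of the model whose covariance bounds are inflated by a factor $O(n\log^3(\kappa/\epsilon))$. The number of stages and the number of decision variables enter this factor only through the logarithm. If the noise components are independent, the factor $n$ is not needed. We also show that a factor of order $n\log\kappa/\log 2n$ is NP-hard to attain, for every fixed $n$ and for a range of growing $n$. Hence the algorithm is optimal up to logarithmic factors unless P = NP.

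## 1 Introduction

A moment robust model protects a decision against every distribution that agrees with given moment information. The idea goes back to the newsvendor analysis of Scarf [20]. Delage and Ye [10] proved polynomial solvability of a single stage model whose cost is concave in the uncertain parameters. Bertsimas et al. [5] showed that two-stage linear programs with known mean and covariance are tractable when the objective is uncertain, and NP-hard when the right-hand side is uncertain. Mehrotra and Zhang [17] placed a moment ambiguity set in each of two stages, with the second set determined by a forecast, and gave a polynomial time decomposition algorithm. Because of the hardness result in [5], they allowed ambiguity only in the objective. This leaves the question of what can be computed when the ambiguity is in the constraints and there are many stages.

The standard multistage methods do not answer it. Sampled scenario trees grow exponentially with the horizon [21, 22], and the bounds for dual dynamic programming grow exponentially with the state dimension [16]. Affine and lifted decision rules [4, 8, 12] lead to programs of polynomial size. The a priori guarantees that we know for restricted policies need additional structure, such as sign conditions on the data, a suitable support, or a particular control model [6, 7, 18].

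We consider the following model. In stage $t=0,\dots,T$ a decision $x_t\in[-1,1]^{d_t}$ is chosen after the noise vectors $\xi_1,\dots,\xi_t\in\mathbb R^n$ have been observed. We allow $d_t=0$. With $x=(x_0,\dots,x_T)\in\mathbb R^d$ and $\xi=(\xi_1,\dots,\xi_T)$, the cost is

$$F(x,\xi):=c^\top x+\sum_{i=1}^m r_i(x,\xi)^+,\qquad r_i(x,\xi):=a_i^\top x+\sum_{t=1}^T h_{it}^\top\xi_t+b_i. \tag{1.1}$$

This is a multistage linear program with bounded variables in which each constraint $r_i\le0$ has a penalized artificial variable. The penalty rate is absorbed in $r_i$. The ambiguity set and the optimal value are

$$\mathscr P(\beta):=\big\{\mathbb P:\ \mathbb E_{\mathbb P}[\xi_t\mid\xi_{<t}]=0,\ \ \mathbb E_{\mathbb P}[\xi_t\xi_t^\top\mid\xi_{<t}]\preceq\beta I,\ \ t=1,\dots,T\big\}, \tag{1.2}$$

$$\mathrm{OPT}(\beta):=\inf_{x(\cdot)}\ \sup_{\mathbb P\in\mathscr P(\beta)}\mathbb E_{\mathbb P}[F(x(\xi),\xi)]. \tag{1.3}$$

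The infimum is over policies. The model of interest has $\beta=1$. Nonzero means, covariance bounds given in factored form, and autoregressive forecasts are all absorbed in $b_i$ and $h_{it}$. We write $\mathrm{IND}(\beta)$ for the value of (1.3) when $\xi_1,\dots,\xi_T$ must also be independent. Clearly $\mathrm{IND}(\beta)\le\mathrm{OPT}(\beta)$. For a precision $\epsilon\in(0,1]$, let

$$\kappa:=d+m+nT+\|c\|_1+\sum_{i=1}^m\Big(\|a_i\|_1+\sum_{t}\|h_{it}\|_1+|b_i|\Big),\qquad \Lambda:=3+\lceil\log_2(\kappa/\epsilon)\rceil. \tag{1.4}$$

We measure approximation by how much $\beta$ must be inflated, and not by a ratio of costs. Our algorithm computes in polynomial time a policy and a number $v$ such that

$$\sup_{\mathbb P\in\mathscr P(1)}\mathbb E_{\mathbb P}[F(x(\xi),\xi)]\ \le\ v\ \le\ \mathrm{IND}(2^{15}n\Lambda^3)+\epsilon. \tag{1.5}$$

It solves one linear program in advance and one small linear program in each stage. Inequality (1.5) also shows that an adversary who reacts to the history is no stronger than one who uses independent noise with the inflated covariance. The factor $n$ pays only for unknown dependence within a stage, and it disappears when the noise components are independent. The method also gives a guarantee for ordinary multistage stochastic programs with stagewise independent, finitely supported noise.

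We then prove that inflation $c_0n\log\kappa/\log 2n$ is NP-hard to attain, where $c_0>0$ is an absolute constant. Thus neither the exponent of $n$ nor the presence of a logarithm in (1.5) can be improved unless P = NP. We also show that exact conditional means are needed. If they are known only up to a fixed tolerance, as in the ambiguity sets of [10, 17], then polylogarithmic inflation is NP-hard to attain even for $n=1$. To our knowledge, (1.5) is the first polynomial time guarantee for the general model (1.1)–(1.3) whose loss is polylogarithmic in the horizon, and the lower bounds are the first inapproximability results for this model.

Section 2 fixes the terminology. Section 3 replaces the ambiguity set by one distribution. Section 4 derives a linear program that bounds the cost of every policy from below, and Section 5 converts its solution into a policy. The hardness results are in Section 6.

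## 2 Definitions and Assumptions

**Assumption 1** *The data in (1.1) and the precision $\epsilon$ are rational, and $n,T\ge1$.*

"Polynomial time" refers to bit operations, and means polynomial in the encoding length of the input and in $\log(1/\epsilon)$. We write $\log$ for $\log_2$.

**Definition 1** *A policy is a family of Borel maps $x_t=x_t(\xi_1,\dots,\xi_t)\in[-1,1]^{d_t}$. It is efficient if, for rational observations, each $x_t$ can be computed in polynomial time, counting the observations as input.*

**Definition 2** *A reference distribution is a product $\nu=\nu_1\otimes\dots\otimes\nu_T$, where each $\nu_t$ has mean zero and is given by a finite list of rational atoms $\zeta_{tk}\in\mathbb R^n$ with rational probabilities $p_{tk}>0$. We require $\|\zeta_{tk}\|_\infty\le2^{3\Lambda}$. For $\lambda>0$, $\mathrm{SP}(\nu,\lambda)$ is the infimum over policies of the expected cost when $\xi=\lambda\zeta$ and $\zeta\sim\nu$.*

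**Definition 3** *A distribution $\mathbb P$ of $\xi$ with finite first moments is dominated by $\nu$ if, for every $t$ and almost every history,*

$$\mathbb E_{\mathbb P}[g(\xi_t)\mid\xi_{<t}]\le\sum_kp_{tk}\,g(\zeta_{tk})+\frac{\epsilon}{4T}$$

*for all convex $g:\mathbb R^n\to\mathbb R$ that are $\kappa$-Lipschitz with respect to $\|\cdot\|_1$.*

From (1.4) we have $\Lambda\ge3$ and $\kappa2^{-\Lambda}\le\epsilon/8$. Also, $F$ is $\kappa$-Lipschitz with respect to $\|\cdot\|_1$ in each of its two arguments.

It is convenient to penalize the bounds on $x$. Append the $2d$ rows $\kappa(\pm x^j-1)$, where $x^j$ runs over the coordinates of $x$. The total number of rows is then $M:=m+2d\le2\kappa$. Let $\bar F$ be the cost (1.1) with all $M$ rows, and let $[x]$ be the projection of $x$ onto $[-1,1]^d$. Then $\bar F=F$ on the box, and the Lipschitz property gives

$$F([x],\xi)\le\bar F(x,\xi)\qquad\text{for all }x\in\mathbb R^d. \tag{2.1}$$

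## 3 Reduction of the Moment Robust Problem to a Single Distribution

In this section we construct one reference distribution that dominates all of $\mathscr P(1)$. Its scalar part is a truncated dyadic version of the heavy-tailed distribution behind Scarf's bound; see Das, Dhara and Natarajan [9].

Let $\omega$ take each of the values $\pm2^j$, $j=1,\dots,2\Lambda$, with probability $\frac43 4^{-j}$, and the value $0$ otherwise. The nonzero values have total probability less than $8/9$. Let $e$ be a uniformly random coordinate vector of $\mathbb R^n$, independent of $\omega$. Let $\nu^*$ be the product of $T$ copies of the distribution of $\zeta=n\omega e$. Then

$$\mathbb E[\zeta]=0,\qquad\mathbb E[\zeta\zeta^\top]=\tfrac{16}{3}n\Lambda I,\qquad\|\zeta\|_\infty\le n4^\Lambda\le2^{3\Lambda}. \tag{3.1}$$

Hence $\nu^*$ is a reference distribution with $4n\Lambda+1$ atoms per stage.

**Lemma 1** *Every $\mathbb P\in\mathscr P(1)$ is dominated by $\nu^*$.*

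**Proof** Let $X$ be a scalar random variable with $\mathbb EX=0$ and $\mathbb EX^2\le1$. For $s\ge0$ we have $\mathbb E(X-s)^+\le\frac12\mathbb E|X|\le\frac12$. For $s>0$ we also have $\mathbb E(X-s)^+\le1/(4s)$, because $(X-s)^+\le X^2/(4s)$.

For $0\le s\le\frac12$, the atom at $2$ gives $\mathbb E(\omega-s)^+\ge\frac13\cdot\frac32=\frac12$. For $2^{j-2}\le s\le2^{j-1}$ with $1\le j\le2\Lambda$, we have $s(2^j-s)\ge\frac3{16}4^j$, so the atom at $2^j$ gives $\mathbb E(\omega-s)^+\ge1/(4s)$. For $s>2^{2\Lambda-1}$ we have $1/(4s)\le\frac124^{-\Lambda}$. Therefore

$$\mathbb E(X-s)^+\le\mathbb E(\omega-s)^++\tfrac124^{-\Lambda}\qquad\text{for all }s\ge0,$$

and the same holds for $-X$ and $-\omega$.

A convex $L$-Lipschitz function $f$ on $\mathbb R$ is an affine function plus a mixture of the functions $u\mapsto(\pm u-s)^+$, $s\ge0$, with total weight at most $2L$. Hence $\mathbb Ef(X)\le\mathbb Ef(\omega)+L4^{-\Lambda}$.

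Now let $g$ be as in Definition 3. By convexity, $g(\xi_t)\le\frac1n\sum_{l=1}^ng(n\xi_{tl}e_l)$. Apply the scalar inequality to the conditional distribution of each $\xi_{tl}$, with $L=n\kappa$. The resulting error is $n\kappa4^{-\Lambda}\le\kappa^24^{-\Lambda}/T\le\epsilon/(4T)$. ∎

When there are only two decision stages, Lemma 1 can be combined with sampling, as in [22]. We record this because Section 6 shows that the resulting factor is of the right order.

**Proposition 1** *Suppose that $d_t=0$ for $0<t<T$. A randomized algorithm, polynomial in the input length and $\kappa/\epsilon$, returns $v$ such that $\mathrm{OPT}(1)\le v\le\mathrm{IND}(6n\Lambda)+\epsilon$ with probability at least $2/3$.*

**Proof** The function $Q(x_0,\xi):=\min_{x_T}F(x,\xi)$ is convex and $\kappa$-Lipschitz in each argument. Replace $\xi_T,\xi_{T-1},\dots,\xi_1$ in turn by independent copies of $\zeta$. Lemma 1 gives $\mathbb E_{\mathbb P}Q\le\mathbb E_{\nu^*}Q+\epsilon/4$ for all $x_0$ and all $\mathbb P\in\mathscr P(1)$. By (3.1), $\min_{x_0}\mathbb E_{\nu^*}Q\le\mathrm{IND}(6n\Lambda)$.

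On the support of $\nu^*$ we have $|Q|\le\kappa2^{3\Lambda}$, which is polynomial in $\kappa/\epsilon$. Apply Hoeffding's inequality on an $\epsilon/(16\kappa)$-net of the box in $\|\cdot\|_1$. With probability at least $2/3$, a sample average of polynomial size is within $\epsilon/4$ of $\mathbb E_{\nu^*}Q$ for all $x_0$. Its minimum is the value of a linear program. Return this value plus $\epsilon/2$. ∎

With decisions in every stage, $\nu^*$ still generates a scenario tree of exponential size. The next two sections remove the tree.

## 4 Additive Projection and a Linear Programming Bound

We keep only the conditional expectations of a policy given one noise vector at a time. This is the projection of Hájek [13]. The following lemma bounds the projection of a positive random variable, independently of the number of stages. The argument is the one used by Impagliazzo, Moore and Russell [15] for Chang's inequality. For $z\ge-1$ define

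$$\psi(z):=(1+z)\ln(1+z)-z.$$

**Lemma 2** *Let $\zeta\sim\nu$, and let $y=y(\zeta)$ satisfy $0<\eta\le y\le B$. Put $s=\mathbb Ey$ and $\phi_{tk}=\mathbb E[y\mid\zeta_t=\zeta_{tk}]-s$. Then*

$$\sum_{t=1}^T\sum_kp_{tk}\,\psi(\phi_{tk}/s)\le\ln(B/\eta).$$

**Proof** Let $\mu$ have density $y/s$ with respect to $\nu$. Its marginal $\mu_t$ has density $1+\phi_{tk}/s$ with respect to $\nu_t$. Since $\sum_kp_{tk}\phi_{tk}=0$, the inner sum is the relative entropy $\mathrm{KL}(\mu_t\|\nu_t)$. Since $\nu$ is a product,

$$\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\mu\|\mu_1\otimes\dots\otimes\mu_T)+\sum_t\mathrm{KL}(\mu_t\|\nu_t).$$

The first term on the right is nonnegative. The left side is at most $\ln(B/\eta)$, because $y/s\le B/\eta$. ∎

To obtain a linear program we replace $\psi$ by the piecewise linear convex function

$$\chi(z):=\max\Big\{4^{-\Lambda},\ \max_{\theta\in\{1,\,1/2,\,1/4,\,\dots,\,2^{-\Lambda}\}}\big(3\theta|z|-2\theta^2\big)\Big\}.$$

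**Lemma 3** *For all $z\ge-1$,*
$$e^{-z}-1+z\le\chi(z)\le12\psi(z)+4^{-\Lambda}.$$

**Proof** Let $\rho(z):=\min\{z^2,|z|\}$. For $z\ge-1$ we have $e^{-z}-1+z\le\rho(z)$. We claim that $\rho\le\chi$. This is clear if $|z|\le2^{-\Lambda}$. If $\theta\le|z|\le2\theta$, then $3\theta|z|-2\theta^2-z^2=(|z|-\theta)(2\theta-|z|)\ge0$. If $|z|\ge1$, then $3|z|-2\ge|z|$. This proves the first inequality.

For $0<\theta\le1$, the quantity $3\theta|z|-2\theta^2$ is at most $\frac98z^2$ and at most $3|z|$. Hence $\chi\le3\rho+4^{-\Lambda}$. We have $\psi(0)=\psi'(0)=0$ and $\psi''\ge\frac12$ on $(-1,1]$, so $\psi(z)\ge z^2/4$ on $[-1,1]$. By convexity $\psi(z)\ge z/4$ for $z\ge1$. Thus $\rho\le4\psi$. ∎

Fix a reference distribution $\nu$ and the parameters

$$\eta:=2^{-\Lambda},\qquad B:=2^{6\Lambda},\qquad D:=59\Lambda,\qquad\lambda:=64\Lambda.$$

Using $\Lambda\ge3$, $\kappa2^{-\Lambda}\le\epsilon/8$, $84\ln2<58.3$ and $e^5>2^7$, one checks that

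$$M\eta\le\epsilon/4,\qquad\eta+\kappa\lambda2^{3\Lambda}\le B,\qquad12\ln(B/\eta)+1\le D,\qquad Be^{D-\lambda}\le\eta. \tag{4.1}$$

We write each row as a difference of two positive quantities, indexed by $\ell=(i,+)$ and $\ell=(i,-)$, $i=1,\dots,M$. The variables of the following problem are a nominal plan $\bar x\in\mathbb R^d$, a correction $u_{tk}\in\mathbb R^d$ for each atom, nominal levels $s_\ell$, and their corrections $\phi_{\ell tk}$.

$$\mathrm{LP}:=\min\ \ c^\top\bar x+\sum_{i=1}^Ms_{(i,+)} \tag{4.2a}$$

subject to, for all $i,\ell,t,k$,

$$s_{(i,+)}-s_{(i,-)}=a_i^\top\bar x+b_i, \tag{4.2b}$$

$$\phi_{(i,+)tk}-\phi_{(i,-)tk}=\lambda\,(a_i^\top u_{tk}+h_{it}^\top\zeta_{tk}), \tag{4.2c}$$

$$\sum_kp_{tk}u_{tk}=0,\qquad\sum_kp_{tk}\phi_{\ell tk}=0, \tag{4.2d}$$

$$u_{tk}\text{ is zero in the blocks of stages }0,\dots,t-1, \tag{4.2e}$$

$$\bar x\in[-1,1]^d,\qquad\eta\le s_\ell\le B,\qquad\phi_{\ell tk}\ge-s_\ell, \tag{4.2f}$$

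$$\sum_{t=1}^T\sum_kp_{tk}\,s_\ell\,\chi(\phi_{\ell tk}/s_\ell)\le Ds_\ell. \tag{4.2g}$$

For $s>0$, the expression $s\chi(\phi/s)$ is a maximum of $2\Lambda+3$ linear functions of $(\phi,s)$. With epigraph variables, (4.2) is therefore a rational linear program of polynomial size. The next proposition compares it with all policies.

**Proposition 2** *Problem (4.2) has an optimal solution, and $\mathrm{LP}\le\mathrm{SP}(\nu,\lambda)+\epsilon/4$.*

**Proof** Take any policy. Let $\xi=\lambda\zeta$ with $\zeta\sim\nu$, let $x=x(\xi)$, and put $y_{(i,\pm)}:=\eta+(\pm r_i(x,\xi))^+$. Every row, including the appended ones, satisfies $|r_i|\le\kappa\lambda2^{3\Lambda}$. Hence $\eta\le y_\ell\le B$ by (4.1). Define

$$\bar x=\mathbb Ex,\quad u_{tk}=\frac{\mathbb E[x\mid\zeta_t=\zeta_{tk}]-\bar x}{\lambda},\quad s_\ell=\mathbb Ey_\ell,\quad\phi_{\ell tk}=\mathbb E[y_\ell\mid\zeta_t=\zeta_{tk}]-s_\ell.$$

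Taking expectations and conditional expectations in $y_{(i,+)}-y_{(i,-)}=r_i$ gives (4.2b) and (4.2c), since the $\zeta_t$ are independent with mean zero. Constraints (4.2d) and (4.2f) are immediate. Decisions made before stage $t$ are independent of $\zeta_t$, which gives (4.2e). By Lemmas 2 and 3,

$$\sum_{t,k}p_{tk}\,\chi(\phi_{\ell tk}/s_\ell)\le12\ln(B/\eta)+T4^{-\Lambda}\le D,$$

which is (4.2g). The objective value of this solution is $\mathbb E\bar F(x,\xi)+M\eta\le\mathbb EF(x,\xi)+\epsilon/4$. Finally, the objective is bounded below by (4.2f), so the minimum is attained. ∎

## 5 A Polynomial Time Algorithm for the Multistage Moment Robust Model

A solution of (4.2) specifies a response to each atom. The observed noise need not be an atom, so we approximate it by a convex combination of atoms and combine the responses in the same way. The true distribution is unknown, and a fixed rule for choosing the combination could let some of the quantities indexed by $\ell$ drift below zero. We therefore choose it by feedback, using the multiplicative weights method [2]. The weights track exponential moment bounds of the kind used by Nemirovski and Shapiro [19].

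**Algorithm.** Solve (4.2), and define

$$z_{\ell tk}:=\phi_{\ell tk}/s_\ell,\qquad\gamma_{\ell tk}:=1-z_{\ell tk}+\chi(z_{\ell tk}),\qquad\bar\gamma_{\ell t}:=\sum_kp_{tk}\gamma_{\ell tk}.$$

Set $\hat x^{(0)}=\bar x$ and $W_{\ell0}=1$, and implement the stage $0$ block of $\bar x$. In stage $t=1,\dots,T$ do the following.

1. For each atom compute
$$G_{tk}:=c^\top u_{tk}+\frac1\lambda\sum_{i=1}^M\phi_{(i,+)tk}+\eta\sum_\ell W_{\ell,t-1}\Big(\frac{\gamma_{\ell tk}}{\bar\gamma_{\ell t}}-1\Big). \tag{5.1}$$

2. Observe $\xi_t$, and find a probability vector $\pi_t$ that attains
$$g_t(\xi_t):=\min_{\pi\ge0,\ \sum_k\pi_k=1}\ \sum_k\pi_kG_{tk}+\kappa\Big\|\xi_t-\sum_k\pi_k\zeta_{tk}\Big\|_1. \tag{5.2}$$

3. Set $\hat x^{(t)}=\hat x^{(t-1)}+\sum_k\pi_{tk}u_{tk}$ and $W_{\ell t}=W_{\ell,t-1}\sum_k\pi_{tk}\gamma_{\ell tk}/\bar\gamma_{\ell t}$. Implement the stage $t$ block of $[\hat x^{(t)}]$.

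**Theorem 1** *Let $\nu$ be a reference distribution. The algorithm defines an efficient policy, and $v:=\mathrm{LP}+3\epsilon/4$ is computed in polynomial time. For every $\mathbb P$ dominated by $\nu$,*

$$\mathbb E_{\mathbb P}[F(x(\xi),\xi)]\le v\le\mathrm{SP}(\nu,64\Lambda)+\epsilon.$$

**Proof** The second inequality is Proposition 2. We prove the remaining claims in four steps.

*Step 1. Efficiency of the Policy.* Write (5.2) as a linear program with one epigraph variable per coordinate, and choose its lexicographically smallest optimal vertex. This choice is Borel. The feasible region does not depend on $G_{tk}$, so the encoding length of $\pi_t$ is polynomial in that of $\xi_t$ and the atoms. Each $W_{\ell t}$ is then a product of $t$ factors of polynomial length, and each $\hat x^{(t)}$ is a sum of $t+1$ such terms. Thus the policy is efficient. By (4.2e), later updates do not change the stage $t$ block. Hence the implemented decisions are $x=[\hat x]$, where $\hat x:=\hat x^{(T)}$.

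*Step 2. A Bound on the Shortfalls.* Fix any noise path, and define

$$Z_\ell:=\sum_{t,k}\pi_{tk}z_{\ell tk},\qquad y_\ell:=s_\ell+\frac1\lambda\sum_{t,k}\pi_{tk}\phi_{\ell tk}=\frac{s_\ell}{\lambda}(\lambda+Z_\ell).$$

By (4.2f) and Lemma 3, $\gamma_{\ell tk}\ge e^{-z_{\ell tk}}>0$. By (4.2d), $\bar\gamma_{\ell t}=1+\sum_kp_{tk}\chi(z_{\ell tk})$, so (4.2g) gives $\prod_t\bar\gamma_{\ell t}\le e^D$. Convexity of the exponential yields

$$e^{-Z_\ell}\le\prod_t\sum_k\pi_{tk}\gamma_{\ell tk}=W_{\ell T}\prod_t\bar\gamma_{\ell t}\le e^DW_{\ell T}.$$

Using $u^+\le e^u$ and (4.1), we get

$$(-y_\ell)^+\le Be^{-\lambda-Z_\ell}\le\eta W_{\ell T}. \tag{5.3}$$

*Step 3. A Pathwise Bound on the Cost.* Let $\hat\xi_t:=\sum_k\pi_{tk}\zeta_{tk}$. By (4.2b) and (4.2c), $r_i(\hat x,\hat\xi)=y_{(i,+)}-y_{(i,-)}$. Therefore

$$r_i(\hat x,\hat\xi)^+\le y_{(i,+)}+(-y_{(i,+)})^++(-y_{(i,-)})^+.$$

Summing over $i$ and using (5.3),

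$$\bar F(\hat x,\hat\xi)\le c^\top\hat x+\sum_iy_{(i,+)}+\eta\sum_\ell W_{\ell T}=\mathrm{LP}+2M\eta+\sum_{t,k}\pi_{tk}G_{tk}.$$

The equality follows from (5.1), since the terms with weights telescope. By (2.1), the Lipschitz property in $\xi$, and $2M\eta\le\epsilon/2$,

$$F(x,\xi)\le\bar F(\hat x,\hat\xi)+\kappa\|\xi-\hat\xi\|_1\le\mathrm{LP}+\frac\epsilon2+\sum_{t=1}^Tg_t(\xi_t). \tag{5.4}$$

*Step 4. Taking Expectations.* The function $g_t$ is determined by $\xi_{<t}$. It is convex and $\kappa$-Lipschitz with respect to $\|\cdot\|_1$, and $g_t(\zeta_{tk})\le G_{tk}$. The numbers $G_{tk}$ are bounded uniformly over all histories, so $g_t(\xi_t)$ is integrable. By (4.2d) and the definition of $\bar\gamma_{\ell t}$, we have $\sum_kp_{tk}G_{tk}=0$. Definition 3 now gives $\mathbb E_{\mathbb P}[g_t(\xi_t)\mid\xi_{<t}]\le\epsilon/(4T)$. Substituting in (5.4) yields $\mathbb E_{\mathbb P}F\le v$. ∎

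We can now prove the guarantee stated in the introduction.

**Theorem 2** *For the model (1.1)–(1.3), a deterministic polynomial time algorithm computes an efficient policy and a number $v$ such that*

$$\mathrm{OPT}(1)\le\sup_{\mathbb P\in\mathscr P(1)}\mathbb E_{\mathbb P}[F(x(\xi),\xi)]\le v\le\mathrm{IND}(2^{15}n\Lambda^3)+\epsilon.$$

**Proof** Apply Theorem 1 to $\nu^*$, which dominates $\mathscr P(1)$ by Lemma 1. By (3.1), the vectors $64\Lambda\zeta_t$ are independent, have mean zero, and have covariance $\frac{16}3\cdot64^2n\Lambda^3I\preceq2^{15}n\Lambda^3I$. Hence $\mathrm{SP}(\nu^*,64\Lambda)\le\mathrm{IND}(2^{15}n\Lambda^3)$. ∎

In the next two corollaries the noise dimension appears only inside $\Lambda$.

**Corollary 1** *Suppose that all $nT$ components of $\xi$ are known to be independent, with mean zero and variance at most $1$. Then one can compute in polynomial time an efficient policy whose worst-case cost is at most $\epsilon$ plus the optimal value of the same model with variance bound $2^{15}\Lambda^3$.*

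**Proof** Split each stage into $n$ stages with scalar noise, and place its decision in the last of them. This changes neither $\kappa$ nor the set of policies. Apply Theorem 2 with noise dimension $1$. ∎

**Corollary 2** *Suppose that $\xi$ has a known stagewise independent distribution $\nu$ with mean zero, given by finite rational lists of atoms in $[-1,1]^n$ and their probabilities. Then one can compute in polynomial time an efficient policy with expected cost at most $\mathrm{SP}(\nu,64\Lambda)+\epsilon$.*

**Proof** The distribution $\nu$ dominates itself. Apply Theorem 1. ∎

## 6 Hardness of Approximation

Lemma 1 uses the whole variance bound in every direction and at every scale, which costs the factor $n\Lambda$. An actual distribution has to choose among directions and scales. In this section we show that coordinating these choices over many stages is NP-hard. The use of proof systems to bound the approximability of nonlinear programs over polytopes goes back at least to Bellare and Rogaway [3].

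### 6.1 A Recourse Function from a Constraint Satisfaction Problem

We use the following case of the low-error PCP theorem.

**Theorem 3** (Dinur et al. [11]). *There is a constant $q$ such that a Boolean formula of sufficiently large size $N$ can be transformed in polynomial time into a list of constraints, each on at most $q$ variables over an alphabet of size $N^{O(1)}$, with the following properties. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise no assignment satisfies more than a fraction $\delta:=2^{-(\log N)^{3/4}}$ of them.*

In this section $C$ denotes a constraint, $\mathcal A_C$ is the set of assignments to its variables that satisfy it, $i$ denotes a variable, and $o$ denotes a letter of the alphabet. Let $\mathcal Z$ be the polytope of nonnegative vectors $(z_{Ca},z_{io})$ such that

$$\sum_{a\in\mathcal A_C}z_{Ca}\le1,\qquad\sum_oz_{io}\le1,\qquad z_{Ca}\le z_{i,a(i)}\quad(i\in C).$$

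For $w=(w_{Ca})$ let $\Gamma(w):=\max_{z\in\mathcal Z}\sum_{C,a}w_{Ca}z_{Ca}$. For a nonnegative vector $\mu=(\mu_C,\mu_i,\mu_{Cai})$ let

$$\Phi(w,\mu):=\sum_C\mu_C+\sum_i\mu_i+\sum_{C,a}\Big(w_{Ca}-\mu_C-\sum_{i\in C}\mu_{Cai}\Big)^++\sum_{i,o}\Big(\sum_{C\ni i}\ \sum_{a:\,a(i)=o}\mu_{Cai}-\mu_i\Big)^+.$$

**Lemma 4** *(i) $\Phi(w,\mu)\ge\Gamma(w)$ for all $\mu\ge0$, with equality for some $\mu$ whose entries lie in $[0,\Gamma(w)]$.*

*(ii) If the formula is unsatisfiable, then $\operatorname{avg}_C\sum_az_{Ca}^2\le\delta^{1/q}$ for all $z\in\mathcal Z$.*

**Proof** (i) Let $z\in\mathcal Z$. Its entries lie in $[0,1]$, so each positive part in $\Phi$ is at least its argument times the corresponding entry of $z$. Thus

$$\Phi\ge\sum_{C,a}w_{Ca}z_{Ca}+\sum_C\mu_C\Big(1-\sum_az_{Ca}\Big)+\sum_i\mu_i\Big(1-\sum_oz_{io}\Big)+\sum_{C,a,i}\mu_{Cai}(z_{i,a(i)}-z_{Ca}),$$

and the last three sums are nonnegative. An optimal dual solution of the linear program defining $\Gamma(w)$ makes every positive part vanish, and it attains equality. Its entries $\mu_C$ and $\mu_i$ sum to $\Gamma(w)$, and $\mu_{Cai}\le\mu_i$.

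(ii) Assign the variables independently, giving $i$ the letter $o$ with probability at least $z_{io}$. Constraint $C$ is satisfied with probability at least $(\max_az_{Ca})^q$. Jensen's inequality gives $\operatorname{avg}_C\max_az_{Ca}\le\delta^{1/q}$. Finally, $\sum_az_{Ca}^2\le\max_az_{Ca}$. ∎

Taking the lexicographically smallest optimal dual solution makes $\mu$ in part (i) a Borel function of $w$.

We also use pairwise independent hashing, as in [14]. Let $J\le N$ be a power of two. Embed each $\mathcal A_C$ in a common field of characteristic two, of size polynomial in $N$ and at least $J$. Let $\mathcal H_J$ be the list of all affine maps of this field, each truncated to $\log J$ bits. For uniform $\sigma\in\mathcal H_J$, the values $\sigma(a)$ are uniform on $J$ labels and pairwise independent.

### 6.2 Losses that Compete for the Same Variance

Let $n$ be a power of four, let $k:=\log(2n)$, and let $S$ be a power of two. The next lemma gives a list of convex losses. Each of them can be made large by some distribution, but their average cannot. The construction uses the randomized Hadamard transform of [1].

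**Lemma 5** *There is a list of $J=2^{2k^2}S$ functions*

$$f_j(\xi)=K_j\big(\|U_j\xi\|_\infty-K_j\big)^+,\qquad\xi\in\mathbb R^n,$$

*with rational orthogonal matrices $U_j$ and integers $0<K_j\le\bar K:=n2^S$, computable in time polynomial in $J$, such that:*

*(i) for each $j$, some distribution with mean zero and covariance $I$ has $\mathbb Ef_j=n/4$;*

*(ii) $\displaystyle\frac1J\sum_jf_j(\xi)\le\frac{4k}{nS}\|\xi\|_2^2$ for all $\xi$.*

**Proof** Evaluate a uniformly random polynomial of degree less than $2k$ over the field with $2^k$ elements at $n$ distinct points, and keep one bit of each value. This gives a list of $2^{2k^2}$ sign vectors $\varsigma\in\{\pm1\}^n$ whose coordinates are uniform and $2k$-wise independent. Let $H$ be the Sylvester–Hadamard matrix of order $n$. We take all pairs

$$U=H\operatorname{diag}(\varsigma)/\sqrt n,\qquad K\in\{2n,4n,\dots,2^Sn\}.$$

(i) Let $u_1,\dots,u_n$ be the rows of $U$. Let $\xi$ take each value $\pm2Ku_l$ with probability $1/(8K^2)$, and the value $0$ otherwise. The mean is zero and the covariance is $I$. The loss equals $K^2$ with probability $n/(4K^2)$.

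(ii) The values of $K$ form a geometric sequence, so $\sum_KK(u-K)^+\le u\sum_{K<u}K\le2u^2$ for $u\ge0$. By $2k$-wise independence and Khintchine's inequality, each coordinate of $U\xi$ satisfies

$$\operatorname{avg}_U(U\xi)_l^{2k}\le(2k-1)!!\,\big(\|\xi\|_2^2/n\big)^k\le\big(k\|\xi\|_2^2/n\big)^k.$$

Summing over $l$ and applying Jensen's inequality gives

$$\operatorname{avg}_U\|U\xi\|_\infty^2\le n^{1/k}k\|\xi\|_2^2/n\le2k\|\xi\|_2^2/n.$$

Combining the two estimates proves (ii). ∎

### 6.3 The Reduction

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Let $n=n(N)$ be computable in time $N^{O(1)}$, with $1\le n(N)\le2^{(\log N)^{1/3}}$ for large $N$. A Boolean formula of sufficiently large size $N$ can be transformed in polynomial time into a number $\tau\ge1/4$ and an instance of (1.1)–(1.3) with noise dimension $n$, with decisions only in stage $T$, and with $N\le\kappa\le N^{O(1)}$, such that:*

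*(i) if the formula is satisfiable, then $\mathrm{IND}(1)\ge\tau$;*

*(ii) otherwise $\mathrm{OPT}\big(c_0n\log\kappa/\log2n\big)\le\tau/2$.*

**Proof** We may assume that $n$ is a power of four. Otherwise we round $n$ down to such a power and let the cost ignore the remaining coordinates, which changes only $c_0$. Put $\tau=n/4$.

*Step 1. Construction of the Instance.* Let $S$ be the power of two with $\frac12\log N<S\le\log N$, and take the losses of Lemma 5. Since $J=2^{O((\log N)^{2/3})}$, for large $N$ we have

$$J\le N,\qquad\delta^{1/(2q)}\le1/J. \tag{6.1}$$

Put $R:=n(SJ\bar K)^2$ and $Y:=SJn^2\bar K^2$. For each pair $b=(C,\sigma)$ with $\sigma\in\mathcal H_J$, create a block of $R$ stages. Write $(C_t,\sigma_t)$ for the pair of stage $t$.

All decisions are made in stage $T$. They are the vector $\mu$ and the numbers $y_{tj}$ for $t\le T$ and $j\le J$, and all of them lie in $[0,Y]$. Define

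$$w_{Ca}:=\frac1T\sum_{t:\,C_t=C}y_{t,\sigma_t(a)},$$

$$F:=\Phi(w,\mu)+\frac1T\sum_{t,j}\ \sum_{l=1}^n\sum_{\pm}\Big(K_j\big(\pm(U_j\xi_t)_l-K_j\big)-y_{tj}\Big)^+. \tag{6.2}$$

Write $\mu_C$ and $\mu_i$ as positive parts of themselves, and map $[0,Y]$ affinely onto $[-1,1]$. Then (6.2) has the form (1.1). We have $\kappa\ge T\ge\bar K^2\ge N$. Also $\kappa\le N^{O(1)}$ with an absolute exponent. In particular $S\ge c_1\log\kappa$ for an absolute constant $c_1>0$.

*Step 2. Satisfiable Formulas.* Take an assignment that satisfies all constraints. Let $a_C$ be its restriction to $C$, and let $j_t:=\sigma_t(a_{C_t})$. The indicator vector of the assignment belongs to $\mathcal Z$, so Lemma 4(i) gives

$$\Phi(w,\mu)\ge\sum_Cw_{Ca_C}=\frac1T\sum_ty_{tj_t}.$$

Since $y_{tj}\ge0$, the sum of $y_{tj}$ and the $2n$ positive parts indexed by $(t,j)$ in (6.2) is at least $f_j(\xi_t)$. Hence every decision has $F\ge\frac1T\sum_tf_{j_t}(\xi_t)$. Draw the $\xi_t$ independently from the distributions that Lemma 5(i) provides for the labels $j_t$. This gives $\mathrm{IND}(1)\ge n/4$.

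*Step 3. Unsatisfiable Formulas Spread the Labels.* For $z\in\mathcal Z$ and $b=(C,\sigma)$, let $z^b_j:=\sum_{a:\,\sigma(a)=j}z_{Ca}$. For fixed $C$ and uniform $\sigma$, each $z_j^b$ has mean at most $1/J$. By pairwise independence, the sum over $j$ of their variances is at most $\sum_az_{Ca}^2$. The largest deviation from the mean is at most the Euclidean norm of all deviations. Jensen's inequality, Lemma 4(ii) and (6.1) therefore give

$$\operatorname{avg}_b\max_jz^b_j\le\frac1J+\delta^{1/(2q)}\le\frac2J\qquad\text{for every }z\in\mathcal Z. \tag{6.3}$$

*Step 4. A Cheap Policy for Unsatisfiable Formulas.* Choose $y_{tj}=\min\{f_j(\xi_t),Y\}$. Then $\Gamma(w)\le Y$, so by Lemma 4(i) we can choose a feasible $\mu$ with $\Phi(w,\mu)=\Gamma(w)$.

Let $\beta\ge1$ and $\mathbb P\in\mathscr P(\beta)$. Since $f_j(\xi_t)\le\bar K\|\xi_t\|_2$, we have $\mathbb Ef_j(\xi_t)^2\le\bar K^2n\beta$. Each positive part in the last sum of (6.2) is at most $(f_j(\xi_t)-Y)^+\le f_j(\xi_t)^2/(4Y)$. The expectation of the second term of (6.2) is therefore at most

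$$2nJ\cdot\frac{\bar K^2n\beta}{4Y}\le\frac\beta S.$$

To bound $\Gamma(w)$, write for each block

$$\frac1R\sum_{t\in b}f_j(\xi_t)=A_{bj}+\Delta_{bj},\qquad A_{bj}:=\frac1R\sum_{t\in b}\mathbb E[f_j(\xi_t)\mid\xi_{<t}]\ge0.$$

By Lemma 5(ii), $\sum_jA_{bj}\le4kJ\beta/S$ almost surely. The term $\Delta_{bj}$ is an average of $R$ martingale differences, so

$$\mathbb E|\Delta_{bj}|\le\bar K\sqrt{n\beta/R}\le\beta/(SJ).$$

Almost surely, for all $z\in\mathcal Z$ at once, (6.3) gives

$$\sum_{C,a}w_{Ca}z_{Ca}\le\operatorname{avg}_b\sum_jz_j^b\big(A_{bj}+|\Delta_{bj}|\big)\le\frac{8k\beta}S+\operatorname{avg}_b\sum_j|\Delta_{bj}|.$$

Hence $\mathbb E\Gamma(w)\le(8k+1)\beta/S$. Adding the two estimates, we get $\mathrm{OPT}(\beta)\le10k\beta/S$. This is at most $n/8=\tau/2$ for $\beta=nS/(80k)$, and this $\beta$ is at least $1$ for large $N$. Since $S\ge c_1\log\kappa$ and $k=\log2n$, part (ii) follows. ∎

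**Corollary 3** *Let $\epsilon=1/10$. Unless P = NP, no polynomial time algorithm always returns a number $v$ with $\mathrm{IND}(1)\le v\le\mathrm{OPT}(\beta)+\epsilon$ in either of the following cases:*

*(i) $n\ge1$ is fixed and $\beta=c_0n\log\kappa/\log2n$;*

*(ii) $n$ is part of the input and $\beta=O(n^{1-\theta}\Lambda^p)$ for some constants $\theta>0$ and $p$.*

**Proof** On the instances of Theorem 4, such a number is at least $\tau$ if the formula is satisfiable, and at most $\tau/2+1/10<\tau$ otherwise. For (i), use a constant function $n(N)$. For (ii), use $n(N)=\lfloor2^{(\log N)^{1/3}}\rfloor$. Then $\Lambda=O(\log N)=n^{o(1)}$, so for large $N$ the value $\beta$ is below the inflation in Theorem 4(ii). ∎

Since $\mathrm{IND}\le\mathrm{OPT}$, Theorem 2 and Corollary 3 apply both to the conditional moment model and to the model with independent stages. The hard instances also fall under Proposition 1. Thus, for two decision stages, fixed $n$, $\epsilon=1/10$ and polynomially bounded data, the best inflation attainable in randomized polynomial time is $\Theta(\log\kappa)$, unless NP $\subseteq$ BPP.

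### 6.4 Uncertain Conditional Means

The ambiguity sets in [10, 17] allow the mean to vary in an ellipsoid. We show that Theorem 2 does not extend to this case unless P = NP. For $n=1$, let $\mathrm{OPT}(\alpha,\beta)$ be the value of (1.3) when (1.2) is replaced by

$$\big(\mathbb E[\xi_t\mid\xi_{<t}]\big)^2\le\alpha,\qquad\mathbb E[\xi_t^2\mid\xi_{<t}]\le\beta.$$

**Theorem 5** *Fix $\alpha\in(0,1]$ and $p\ge1$, and let $\beta=(\log\kappa)^p$. Unless P = NP, no polynomial time algorithm always returns a number $v$ with $\mathrm{OPT}(\alpha,1)\le v\le\mathrm{OPT}(\beta,\beta)+\sqrt\alpha/2$.*

**Proof** Create one stage for each pair $(C,\sigma)$ with $\sigma\in\mathcal H_2$, and read the two labels as $\pm1$. Let $A:=\max_C|\mathcal A_C|$, which we may assume is positive. The only decision is $\mu$. It is made in stage $T$, and its entries lie in $[0,AN]$. The cost is $\Phi(w,\mu)$, where

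$$w_{Ca}:=\frac1T\sum_{t:\,C_t=C}\sigma_t(a)\,\xi_t.$$

This instance has $\kappa\le N^{O(1)}$. If the formula is satisfiable, take $a_C$ as in Step 2 above. The deterministic path $\xi_t=\sqrt\alpha\,\sigma_t(a_{C_t})$ gives $\Gamma(w)\ge\sqrt\alpha$. Hence $\mathrm{OPT}(\alpha,1)\ge\sqrt\alpha$.

Suppose that the formula is unsatisfiable, and put $V:=(\frac1T\sum_t\xi_t^2)^{1/2}$. For $z\in\mathcal Z$, pairwise independence and Lemma 4(ii) give

$$\frac1T\sum_t\Big(\sum_a\sigma_t(a)z_{C_ta}\Big)^2=\operatorname{avg}_C\sum_az_{Ca}^2\le\delta^{1/q}.$$

By the Cauchy–Schwarz inequality, $\Gamma(w)\le\delta^{1/(2q)}V$. If $V\le AN$, choose $\mu$ from Lemma 4(i). Otherwise choose $\mu=0$, at cost at most $AV\le V^2/N$. Since $\mathbb EV^2\le\beta$,

$$\mathrm{OPT}(\beta,\beta)\le\delta^{1/(2q)}\sqrt\beta+\beta/N,$$

which tends to $0$ as $N\to\infty$. Thus $v$ decides satisfiability for large $N$. ∎

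## 7 Conclusion

We have determined, up to logarithmic factors and assuming P $\ne$ NP, how much the covariance bounds must be inflated to solve the model (1.1)–(1.3) in polynomial time. The answer is the dimension of the noise in one stage. The horizon and the number of decision variables contribute only logarithms. The algorithm needs bounded decisions, finite penalties, right-hand side uncertainty and exact conditional means, and Theorem 5 shows that the last requirement cannot be dropped.

A gap of order $\Lambda^2\log2n$ remains between Theorems 2 and 4. The constants in Theorem 2 are large, and we have not tested the policy numerically. Ambiguity in the constraint matrix is also left open, because the projection in Proposition 2 does not preserve products of decisions and noise.
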